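# A short proof of the guarantees for budgeted stream-based active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In stream-based active learning, a learner must spend a limited labeling budget on instances that arrive one at a time. Fujii and Kashima showed that two simple algorithms, `AdaptiveStream` and `AdaptiveSecretary`, obtain 0.16 and 0.08 times the value of the optimal pool-based policy when the utility is adaptive monotone and policy-adaptive submodular. We give a short, self-contained proof of both guarantees. It uses no modified policy trees, no induction on policies, and no recurrence over the segments of the stream. The proof needs only adaptive submodularity in place of policy-adaptive submodularity, and it raises the constants for the same algorithms to $(1-1/\mathrm e)/2>0.316$ and $(1-1/\mathrm e)/(1+\mathrm e)>0.17$.

## 1 Introduction

An active learner chooses which instances to label, using the labels it has already seen. When the whole pool of instances is available, adaptive submodularity [6] explains why greedy choices work well. The problem is harder when the instances arrive in a stream, because most of them must be discarded before the rest are known.

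Fujii and Kashima [5] showed that only a constant factor is lost if the arrival order is random. Their algorithms cut the stream into as many segments as the budget allows and try to make a greedy choice in each. Their analysis bounds the value of the best policy on the items that have not yet arrived. This is the difficult step, since deleting an item from a policy also deletes the observation that directs its later choices. They handle it by constructing *grafted policies* and by assuming a stronger condition, *policy-adaptive submodularity*.

We show that this step can be avoided. We leave the benchmark policy intact and bound the gain of the algorithm from below by a sum of nonnegative terms, one for each item the benchmark selects. We then delete terms from this sum, which requires no further assumption.

The contributions of this paper are as follows.

- We derive both guarantees of [5] from one inequality, which we prove directly from the definitions.
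- We remove the assumption of policy-adaptive submodularity.
- We nearly double both constants without changing the algorithms.

## 2 Problem Settings

We use the model of [5]. There is a set $V$ of $n$ items and a set $\mathcal Y$ of states. A realization $\Phi:V\to\mathcal Y$ is drawn from a known discrete prior $p$, and selecting an item $v$ reveals $\Phi(v)$. We regard realizations and partial realizations as sets of item–state pairs, so $\psi\subseteq\Phi$ means that $\Phi$ agrees with the observations $\psi$. Only partial realizations of positive probability are considered. The utility is a function $f:2^{V\times\mathcal Y}\to\mathbb R_{\ge0}$. Expectations are taken to be finite, as they always are for finite $\mathcal Y$.

Fix a budget $1\le k\le n$. A *pool-based policy* $\pi$ selects at most $k$ items in any order, and each choice may depend on the states revealed before it. We write $f_{\rm avg}(\pi)$ for the expected utility of its final observations.

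A stream-based algorithm knows $n$ and receives the items in a uniformly random order $\sigma=(s_1,\dots,s_n)$, independent of $\Phi$. In the *stream setting* it may hold items in a small memory and select them later. In the *secretary setting* it may select an item only on arrival.

## 3 Adaptive Submodularity

The expected marginal gain of an item $v$ after observations $\psi$ is

$$\Delta(v|\psi)=\mathbb E\big[f(\psi\cup\{(v,\Phi(v))\})-f(\psi)\ \big|\ \psi\subseteq\Phi\big].$$

**Definition 3.1** ([6]). *The pair $(f,p)$ is adaptive monotone if $\Delta(v|\psi)\ge0$ for all $v$ and $\psi$. It is adaptive submodular if $\Delta(v|\psi')\le\Delta(v|\psi)$ whenever $\psi\subseteq\psi'$ and $v$ is not observed in $\psi'$.*

An item that has already been observed has gain zero. Hence the two conditions together give

$$0\le\Delta(v|\psi')\le\Delta(v|\psi)\qquad\text{for all }v\in V\text{ and }\psi\subseteq\psi'. \tag{1}$$

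Policy-adaptive submodularity [5] requires diminishing returns for the gain of every policy on the unobserved items. Taking policies that select one item shows that it implies adaptive submodularity. Thus (1) holds for every instance covered by [5].

## 4 Algorithms

Both algorithms are from [5]. They start with $\psi_0=\emptyset$ and process the segments

$$S_l=\{s_i\mid (l-1)n/k<i\le ln/k\},\qquad l=1,\dots,k.$$

The items of $S_l$ are ranked by $\Delta(\cdot|\psi_{l-1})$, with ties broken by a fixed order on $V$. At most one of them is selected, and adding its observation to $\psi_{l-1}$ gives $\psi_l$. The output is $\psi_k$.

We do not require $k$ to divide $n$. The alternative in [5] of padding the stream with dummy items is covered in Appendix B.

### 4.1 Algorithm for the Stream Setting

`AdaptiveStream` stores the best item seen in the current segment and selects it when the segment ends.

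**Theorem 4.1.** *Let $(f,p)$ be adaptive monotone and adaptive submodular. Then* `AdaptiveStream` *selects $k$ items using $\mathrm O(1)$ space besides its output, and for every pool-based policy $\pi$ with budget $k$,*

$$\mathbb E[f(\psi_k)]\ \ge\ \frac{1-1/\mathrm e}{2}\,f_{\rm avg}(\pi)\ \ge\ 0.316\,f_{\rm avg}(\pi).$$

### 4.2 Algorithm for the Secretary Setting

`AdaptiveSecretary` applies the classical secretary rule [2] to each segment. It skips $\lfloor |S_l|/\mathrm e\rfloor$ items and then selects the first item, if any, that outranks all its predecessors in the segment. On a randomly ordered segment, this rule selects the top item with probability at least $1/\mathrm e$. This standard fact, also used in [5], presupposes consistent tie-breaking. Appendix B recalls its proof.

**Theorem 4.2.** *Let $(f,p)$ be adaptive monotone and adaptive submodular. Then* `AdaptiveSecretary` *selects at most $k$ items, and for every pool-based policy $\pi$ with budget $k$,*

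$$\mathbb E[f(\psi_k)]\ \ge\ \frac{1-1/\mathrm e}{1+\mathrm e}\,f_{\rm avg}(\pi)\ \ge\ 0.17\,f_{\rm avg}(\pi).$$

These statements imply Theorems 4.1 and 4.2 of [5], including the unrounded constants $0.169\ldots$ and $0.088\ldots$ obtained in the proofs there.

## 5 Overview of Theoretical Analysis

We outline the argument here and give it in full in Appendix A.

Run $\pi$ and the algorithm on the same realization. Let $c_t$ be the expected marginal gain of the $t$th item of $\pi$, given the earlier observations of $\pi$. Let $d_t$ be the gain of that item when the algorithm's observations are also given. The proof rests on three facts.

1. The drops $c_t-d_t$ are nonnegative, and their expected sum is at most the expected gain of the algorithm.
2. Each $d_t$ is at most the best gain available to the algorithm in the segment containing that item.
3. If we keep only the first item of $\pi$ to arrive in each segment, every item of $\pi$ is kept with probability at least $1-1/\mathrm e$.

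The third fact holds conditionally on $\Phi$. Once $\Phi$ is fixed, the items of $\pi$ and the numbers $c_t$ are fixed, while the arrival order is still uniform. Summing $c_t=(c_t-d_t)+d_t$ over the kept items gives, in expectation,

$$(1-1/\mathrm e)\cdot(\text{gain of }\pi)\ \le\ (\text{gain of the algorithm})+\sum_{l}(\text{best gain in }S_l).$$

The last sum equals the algorithm's gain in the stream setting and is at most $\mathrm e$ times that gain in the secretary setting.

For comparison, the proof in [5] shows that policy-adaptive submodularity survives conditioning, defines grafted policies recursively, and proves a sampling inequality by induction on tree height. It combines this with a data-dependent bound from [6] to get a recurrence over the segments, which is summed up to an optimized cutoff. None of these steps is needed here.

## 6 Related Work

**Stream-based adaptive maximization.** The model, the algorithms, and the first guarantees are due to Fujii and Kashima [5]. Theirs is the only earlier proof of these guarantees that we know of. Tang and Yuan [9] reproved the sampling inequality under the weaker condition of policywise submodularity, again by induction. They also showed that the standard adaptive viral marketing objective, which is adaptive submodular, need not be policy-adaptive submodular. Our theorems cover that objective. In [10], they treat adversarial arrival orders with a different algorithm, which needs an estimate of the optimum and an additional assumption called semi-policywise submodularity.

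**Adaptive submodular maximization.** Expanding the value of a policy into expected marginal gains and running two policies one after the other are standard tools of Golovin and Krause [6]. We prove the facts we need in Appendix A.

**Submodular maximization in random order.** The segment algorithm originates with Bateni, Hajiaghayi, and Zadimoghaddam [1]. Feldman, Naor, and Schwartz [3] obtained the ratio $(1-1/\mathrm e)/(1+\mathrm e)$ for the non-adaptive problem, and Theorem 4.2 matches it. Keeping one optimal item per segment is an idea from this line of work; see also Fujii [4], whose counting argument we follow. In [4], the objective is evaluated on the kept set by a sampling lemma.

Tracking the drops in the marginal gains of optimal items is also a known non-adaptive technique. It appears in the "Gain" variables of Korula, Mirrokni, and Zadimoghaddam [7] and in the "credits" of Abdi et al. [8]. Our contribution is to combine these two ideas along the realized path of an adaptive policy, so that no policy on a subset of the items is ever evaluated.

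## 7 Concluding Remarks

The two assumptions behind the pool-based greedy guarantee are enough for constant-factor guarantees in both stream-based settings. The proof uses the random order in two places: to spread the benchmark's items over the segments, and to run the secretary rule within each segment. We do not claim that the constants are tight, and the exact ratios of the two algorithms remain to be determined.

## References

[1] M. Bateni, M. Hajiaghayi, and M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Transactions on Algorithms*, 9(4):32, 2013.

[2] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady*, 4:627–629, 1963.

[3] M. Feldman, J. Naor, and R. Schwartz. Improved competitive ratios for submodular secretary problems. *APPROX*, pp. 218–229, 2011.

[4] K. Fujii. An improved algorithm for the submodular secretary problem with a cardinality constraint. arXiv:1905.04941, 2019.

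[5] K. Fujii and H. Kashima. Budgeted stream-based active learning via adaptive submodular maximization. *NIPS*, pp. 514–522, 2016.

[6] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[7] N. Korula, V. Mirrokni, and M. Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. arXiv:1712.05450, 2017.

[8] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, and D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[9] S. Tang and J. Yuan. Optimal sampling gaps for adaptive submodular maximization. *AAAI*, 2022. arXiv:2104.01750.

[10] S. Tang and J. Yuan. Streaming adaptive submodular maximization. *Theoretical Computer Science*, 944:113644, 2023.

## A Proofs of the Theoretical Guarantees

We write $\bot$ for selecting nothing, and set $\Delta(\bot|\psi)=0$.

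**Lemma A.1.** *Suppose a deterministic procedure makes selections $v_1,\dots,v_N\in V\cup\{\bot\}$, with repetitions allowed, and sees $\Phi$ only through the states of the selected items. Let $\chi_j$ be its observations after $j$ selections. Then, for each $j$,*

$$\mathbb E[f(\chi_j)-f(\chi_{j-1})]=\mathbb E[\Delta(v_j|\chi_{j-1})].$$

*Proof.* Consider a run in which $\chi_{j-1}=\chi$. Every realization containing $\chi$ gives the same answers to the first $j-1$ selections of this run. Hence the event $\{\chi_{j-1}=\chi\}$ equals $\{\chi\subseteq\Phi\}$, and $v_j$ is constant on it. The expected increment given this event is $\Delta(v_j|\chi)$ by definition. Average over $\chi$. $\square$

We may assume that $\pi$ is deterministic, since a randomized policy is a mixture of deterministic ones. We may also assume that it selects exactly $k$ distinct items, since by Lemma A.1 and (1) further selections cannot decrease its value.

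Run $\pi$ and either algorithm on the same $\Phi$. Let $o_1,\dots,o_k$ be the items selected by $\pi$, and let $\omega_t$ be its observations after $t$ selections. Let $a_l\in S_l\cup\{\bot\}$ be the algorithm's selection in segment $l$. Define

$$g_l=\max_{v\in S_l}\Delta(v|\psi_{l-1}),\qquad G=\mathbb E\sum_{l=1}^k g_l,$$

$$A=\mathbb E[f(\psi_k)]-f(\emptyset),\qquad P=\mathbb E[f(\omega_k)]-f(\emptyset).$$

Given $\sigma$, the algorithm is deterministic and $\Phi$ still has law $p$. We can therefore apply Lemma A.1 for each $\sigma$ and then average. In particular,

$$A=\mathbb E\sum_{l=1}^k\Delta(a_l|\psi_{l-1}). \tag{2}$$

**Lemma A.2.** *For both algorithms, $A+G\ge(1-1/\mathrm e)P$.*

*Proof.* For $t=1,\dots,k$, put

$$c_t=\Delta(o_t|\omega_{t-1}),\qquad d_t=\Delta(o_t|\psi_k\cup\omega_{t-1}).$$

*Step 1: the total drop.* Apply Lemma A.1 to three procedures: $\pi$ alone, the algorithm followed by $\pi$, and $\pi$ followed by the algorithm. In the last two, the second part makes its choices ignoring what the first part observed. Telescoping gives, respectively,

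$$\mathbb E\sum_t c_t=P,\qquad \mathbb E\sum_t d_t=\mathbb E[f(\psi_k\cup\omega_k)-f(\psi_k)],$$

$$\mathbb E[f(\psi_k\cup\omega_k)-f(\omega_k)]=\mathbb E\sum_l\Delta(a_l|\omega_k\cup\psi_{l-1})\ge0.$$

The last two relations imply $\mathbb E\sum_t d_t\ge P-A$. Hence

$$A\ge\mathbb E\sum_t(c_t-d_t). \tag{3}$$

*Step 2: one term per segment.* Let $O=\{o_1,\dots,o_k\}$. Let $L$ be the set of indices $t$ such that $o_t$ is the first item of $O$ to arrive in its segment.

By (1), $c_t-d_t\ge0$ for every $t$. If $o_t\in S_l$, then $\psi_{l-1}\subseteq\psi_k\cup\omega_{t-1}$ and (1) give

$$d_t\le\Delta(o_t|\psi_{l-1})\le g_l.$$

Each segment contributes at most one index to $L$. Thus, for every outcome of $(\Phi,\sigma)$,

$$\sum_t(c_t-d_t)\ \ge\ \sum_{t\in L}(c_t-d_t)\ \ge\ \sum_{t\in L}c_t-\sum_l g_l. \tag{4}$$

*Step 3: the probability of keeping a term.* Condition on $\Phi$. This fixes every $o_t$ and $c_t$, and leaves $\sigma$ uniform. By symmetry, all indices are equally likely to belong to $L$. Since $|L|$ is the number of segments that meet $O$,

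$$\mathbb P[t\notin L\mid\Phi]=\frac1k\sum_l\mathbb P[S_l\cap O=\emptyset\mid\Phi]\ \le\ \frac1k\sum_l\Big(1-\frac kn\Big)^{|S_l|}.$$

The inequality holds because each position of a segment contains an item of $O$ with probability at least $k/n$, given that the earlier positions of that segment do not.

Write $n/k=m+\theta$ with $m$ an integer and $0\le\theta<1$. A fraction $\theta$ of the segments have length $m+1$, and the rest have length $m$. The right-hand side is therefore

$$\Big(1-\frac kn\Big)^m\Big(1-\frac{\theta k}{n}\Big)\le \mathrm e^{-(m+\theta)k/n}=\frac1{\mathrm e}.$$

As $c_t\ge0$, averaging over $\Phi$ gives $\mathbb E\sum_{t\in L}c_t\ge(1-1/\mathrm e)P$. Taking expectations in (4) and using (3) proves the lemma. $\square$

*Proof of Theorem 4.1.* The algorithm selects one item per segment and stores one candidate at a time. It has $\Delta(a_l|\psi_{l-1})=g_l$, so $G=A$ by (2). Lemma A.2 gives $A\ge\alpha P$ with $\alpha=(1-1/\mathrm e)/2$. Therefore

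$$\mathbb E[f(\psi_k)]\ge\alpha f_{\rm avg}(\pi)+(1-\alpha)f(\emptyset)\ge\alpha f_{\rm avg}(\pi).\qquad\square$$

*Proof of Theorem 4.2.* The algorithm selects at most one item per segment. Condition on $\Phi$, on the ordered segments before $S_l$, and on the set $S_l$. This fixes $\psi_{l-1}$ and the ranking of $S_l$, while the order within $S_l$ remains uniform. The secretary rule obtains gain $g_l$ with probability at least $1/\mathrm e$, and its gain is never negative. Hence $A\ge G/\mathrm e$ by (2).

Lemma A.2 now gives $A\ge\alpha P$ with $\alpha=(1-1/\mathrm e)/(1+\mathrm e)$, and we conclude as in the previous proof. $\square$

## B Details of the Algorithms

**The classical secretary rule.** We verify the bound $1/\mathrm e$ for every segment length $m\ge1$. Put $x=m/\mathrm e$ and $r=\lfloor x\rfloor$. If $r=0$, then $m\le2$ and the rule succeeds with probability $1/m\ge1/2$.

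Otherwise, the rule succeeds exactly when the top item is at some position $j+1>r$ and the best of the first $j$ items is among the first $r$. The success probability $q$ therefore satisfies

$$mq=\sum_{j=r}^{m-1}\frac rj\ \ge\ 1+r\ln\frac m{r+1}\ =\ 1+r-r\ln\frac{r+1}{x}\ \ge\ 1+r-\frac rx(r+1-x)\ \ge\ x.$$

The last two inequalities use $\ln y\le y-1$ and $r\le x<r+1$. Thus $q\ge1/\mathrm e$.

**Padding with dummy items.** When $k$ does not divide $n$, the authors of [5] suggest adding items of no value so that all segments have length $\lceil n/k\rceil$. If these items are shuffled uniformly into the stream, our theorems apply directly to the enlarged instance.

If the dummies instead occupy fixed positions and are ignored, the segments contain $m_l\le\lceil n/k\rceil$ real items, with $\sum_l m_l=n$. Only Step 3 changes. By inclusion–exclusion and $(m_l-1)k/n\le1$, segment $l$ meets $O$ with probability at least

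$$m_l\frac kn-\binom{m_l}{2}\Big(\frac kn\Big)^2\ \ge\ \frac{m_lk}{2n}.$$

Hence $\mathbb P[t\in L\mid\Phi]\ge1/2$. The resulting ratios are $1/4$ and $1/(2+2\mathrm e)>0.134$, which still exceed those of [5].
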